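\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\aaoi}{\overline{\Delta}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{$O(\kappa)$-Competitive Policy for Minimizing Age of Information in Non-Preemptive Single-Hop Networks with Interference Degree $\kappa$}
\author{Claude}
\date{Autonomous unpublished manuscript}
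\maketitle

\begin{abstract}
We consider multiple sources that send updates to a monitor over a single hop, under an arbitrary interference constraint. Updates are generated by stationary processes, and transmissions cannot be preempted. Transmission delays are independent, with an arbitrary known distribution of finite mean for each source. The goal is to determine which vectors of expected average age of information are achievable. We derive three explicit necessary conditions, and propose an online policy that meets every vector satisfying them within a factor $186\kappa$. Here $\kappa$ is the largest number of simultaneous transmissions that interfere with any one source. The factor depends neither on the number of sources nor on the distributions, and it holds against policies that know all generation times in advance. The same factor holds for the weighted sum of ages. For conflict graphs, two moments of the delays suffice and the factor becomes $10\kappa+2$, while no polynomial-time test attains $O(\kappa^{1-\epsilon})$ unless P${}={}$NP. For $k$ identical channels we have $\kappa=k$, and a policy that is given $2k$ channels attains the factor $120$ for every $k$.
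\end{abstract}

\section{Introduction}

In applications such as remote monitoring and control, many sources must keep a monitor up to date through a shared medium. A designer who has a freshness target for each source needs to know whether the targets can be met, and by which policy. For throughput targets, the answer involves only the mean transmission delays. Freshness is harder, because one long transmission that cannot be interrupted makes other sources wait. In this paper, we answer both questions for general delay distributions, up to a factor that depends only on local interference.

In particular, we consider $N$ sources in continuous time, and an arbitrary rule that specifies which transmissions may be in progress together. This includes one channel, several identical channels, conflict graphs, and cumulative interference. Each source has its own delay distribution, and a delay becomes known only when the transmission ends. Freshness is measured by the \emph{age of information} (AoI) \cite{kaul}. The \emph{capacity region} $\cC$ consists of the vectors $\valpha$ for which some policy keeps the expected average AoI (AAoI) of every source $\ell$ at or below $\alpha_\ell$.

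We first derive three conditions that every $\valpha\in\cC$ satisfies. We then propose a randomized policy $\pi_P$, and show that these conditions suffice for $\pi_P$ to achieve $186\kappa\valpha$, where $\kappa$ is the interference degree. Thus, the conditions determine $\cC$ up to a constant factor in networks of any size in which $\kappa$ is bounded.

The main step is the third condition, which bounds the age that is lost while sources wait for the medium. When blocking a source takes several transmissions, a policy can see it developing. It can then hold back other sources, which lowers the risk of blocking but raises their ages. We assign a \emph{price} to each group of ongoing transmissions, through a recursion that balances these two costs. We show that every policy pays a fraction of these prices. Conversely, $\pi_P$ pays at most a constant multiple of them. Under $\pi_P$, each group issues permits to the sources that it could help to block, and a source transmits only if it holds a permit from every such group.

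The closest prior work is by Saurav \cite{saurav}, who posed the problem of per-source targets for one channel with Poisson generation. That paper gives a necessary condition in terms of means, and identifies lower bounds on waiting as the main obstacle to progress. It also states a competitive ratio of $3$ for a randomized policy. For renewal generation and a weighted sum objective, Saurav and Vaze \cite{sv} state a ratio that grows with the variability of the inter-generation times. Both ratios are stated for all delay distributions, and Remark~\ref{rem:counter} shows that they do not hold in this generality. For one channel, we prove the ratio $12$ for all delay distributions and stationary generation processes. We take from \cite{saurav,sv} the formulation, the offline benchmark, and the idea of making the schedule independent of the generation times.

In slotted time, where a transmission attempt occupies one slot, better constants are known: $4$ for one channel with random generation \cite{km}, and $2$ for general interference with updates always available \cite{talak}. Interference-dependent transmission times are studied in \cite{multiap}. For random delays on one channel, optimal policies are known for one source \cite{sun} and for sources with a common delay distribution \cite{bsks}. The benefit of deliberately leaving a channel idle is a main message of \cite{sun}. For one source on several channels, an additive guarantee is known for new-better-than-used delays \cite{bss}. Blocking by long messages of fixed length was analyzed for data broadcast in \cite{ks}. Finally, the interference degree comes from \cite{chaporkar}, where maximal scheduling is shown to attain a $1/\kappa$ fraction of the throughput region. Our main theorem is an analogue for AoI. We know of no earlier guarantee that covers both general interference and general non-preemptive delays.

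The paper is organized as follows. Section~\ref{sec:model} gives the model. Section~\ref{sec:region} gives the necessary conditions, and Section~\ref{sec:policy} gives the policy and the main theorem. Section~\ref{sec:sum} treats the weighted sum objective. Section~\ref{sec:special} sharpens the results for conflict graphs and identical channels. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $N$ sources and a monitor. Source $\ell$ generates updates (\emph{packets}) according to a stationary point process. Let $\mu_\ell<\infty$ be the expected time from a fixed instant to its next generation. By stationarity, this is also the expected time since its last generation. For a Poisson process, $\mu_\ell$ is the mean inter-generation time. We also allow sources that generate packets at will, for which $\mu_\ell=0$.

A transmission of source $\ell$ lasts for a random delay $d_\ell>0$, with tail $\Fb_\ell(x)=\Prob(d_\ell>x)$ and mean $\gamma_\ell<\infty$. Delays are independent of each other and of the generation times, and their distributions are known. A transmission cannot be preempted, and its packet is received when it ends. A packet may be sent more than once.

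At any time, the sources of the ongoing transmissions form a multiset, which must belong to a given finite family $\cI$. We assume only that $\cI$ contains every singleton and is closed under taking sub-multisets. We write $A+\ell$ for the multiset $A$ with one more copy of $\ell$.

\begin{definition}
A \emph{conflict} is a minimal multiset that is not in $\cI$. Source $n$ is a \emph{neighbor} of $\ell$, written $n\in\cN_\ell$, if the multiset $\{\ell,n\}$ is contained in a conflict. The \emph{interference degree} $\kappa$ is the maximum, over $\ell$ and $I\in\cI$, of the number of elements of $I$ (with multiplicity) that lie in $\cN_\ell$.
\end{definition}

Since $\cI$ is finite, some number of copies of $\ell$ form a conflict, and hence $\ell\in\cN_\ell$. Every conflict has between $2$ and $\kappa+1$ elements. For $k$ identical channels, the conflicts are the multisets of size $k+1$, and $\kappa=k$. If all conflicts have size two, we call $\cI$ a \emph{conflict graph}. For example, $\kappa\le2$ if the sources are links and the active links must form a matching, and $\kappa\le5$ for unit disk conflict graphs.

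The AoI of source $\ell$ is $\Delta_\ell(t)=t-\lambda_\ell(t)$, where $\lambda_\ell(t)$ is the maximum of $0$ and the generation times of its packets received by time $t$. No transmission starts before time $0$. The expected AAoI under a policy $\pi$ is
\[
\aaoi_\ell^\pi=\limsup_{t\to\infty}\frac1t\,\E_\pi\int_0^t\Delta_\ell(u)\,du .
\]

\begin{definition}
An \emph{online} policy starts transmissions using only past generations, starts and completions, and its own randomness. An \emph{offline} policy also knows all generation times in advance. Neither learns anything about an unfinished transmission, except that it is unfinished. Let $\Pi$ be the set of offline policies, which includes the online ones.
\end{definition}

The \emph{capacity region} is
\[
\cC=\{\valpha\in(0,\infty)^N:\ \exists\pi\in\Pi\text{ such that }\aaoi_\ell^\pi\le\alpha_\ell\ \forall\ell\}.
\]
An online policy, whose parameters may depend on $\valpha$, is \emph{$c$-competitive} if for every $\valpha\in\cC$ it achieves $\aaoi_\ell\le c\,\alpha_\ell$ for all $\ell$.

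\section{Capacity Region $\cC$}\label{sec:region}

Let $\cA$ be the family of nonempty multisets that are properly contained in a conflict. For $A\in\cA$, let
\[
V(A)=\{\ell:\ A+\ell\text{ is contained in a conflict}\}.
\]
These are the sources that $A$ blocks or could help to block. If $\ell\in V(A)$, then every element of $A$ is a neighbor of $\ell$, and $A+\ell$ is either a conflict or a member of $\cA$.

\begin{definition}
A \emph{group} $a$ is a set of transmissions that are in progress together, and whose sources form a multiset $A\in\cA$, called its \emph{type}. The group is \emph{formed} at the time $t_a$ when its last member starts, with simultaneous starts put in a fixed order. It is \emph{live} until one of its members ends. Removing the last member from a group of size at least two gives its \emph{parent}.
\end{definition}

Many groups can be live at once, since every nonempty subset of a group is a group.

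Call $G:[0,\infty)\to[0,\infty)$ a \emph{profile} if it is non-increasing and right-continuous. One should think of $G(x)$ as the probability that a group is formed and stays live for more than $x$ time units. If source $\ell$ joins the group after $x$ time units, the enlarged group has the profile
\[
G^{x,\ell}(y)=G(x+y)\,\Fb_\ell(y).
\]

\begin{definition}\label{def:price}
Fix weights $\bw\in(0,\infty)^N$. For $A\in\cA$ and a profile $G$, define the \emph{price} $\Psi_A(G)\in[0,\infty]$ by downward induction on the size of $A$:
\begin{equation}\label{eq:psi}
\Psi_A(G)=\sum_{\ell\in V(A)}\int_0^\infty f_\ell(x)\,dx,\qquad
f_\ell(x)=\min\Big\{w_\ell\,x\,G(x),\ \sqrt{w_\ell\,G(x)\,P_\ell(x)}\Big\}.
\end{equation}
Here $P_\ell(x)=\infty$ if $A+\ell$ is a conflict, and $P_\ell(x)=\Psi_{A+\ell}(G^{x,\ell})$ otherwise. We set $f_\ell(x)=0$ when $G(x)=0$. The price of one transmission of source $n$ is
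\[
B_n(\bw)=\Psi_{\{n\}}(\Fb_n).
\]
\end{definition}

The two terms of $f_\ell$ correspond to the two options of source $\ell$. It can stay silent while the group is live, so that its age is at least $x$. Or it can transmit once every $\tau$ time units and pay the price of the enlarged group each time. This costs about $w_\ell\tau G+P_\ell/\tau$ per unit time, which is of order $\sqrt{w_\ell GP_\ell}$ for the best $\tau$.

For example, let $W=\sum_\ell w_\ell$. On one channel, $B_n(\bw)=W\,\E[d_n^2]/2$. On two identical channels,
\[
B_n(\bw)=\sum_{\ell}\int_0^\infty\min\bigg\{w_\ell x\Fb_n(x),\ \Big(w_\ell W\,\Fb_n(x)\int_0^\infty y\,\Fb_n(x+y)\Fb_\ell(y)\,dy\Big)^{1/2}\bigg\}dx .
\]

\begin{remark}\label{rem:props}
The following properties are immediate by downward induction on $|A|$. The price $\Psi_A(G)$ is non-decreasing in $G$, satisfies $\Psi_A(\theta G)=\theta\Psi_A(G)$ for $\theta>0$, and is positive if $G(0)>0$. By monotone convergence, it is also continuous along increasing sequences of profiles. In particular, $P_\ell(x)$ and $f_\ell(x)/x$ are non-increasing in $x$. Hence
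\begin{equation}\label{eq:dyadic}
\int_x^{2x}f_\ell\le\frac32\,xf_\ell(x),\qquad \int_{x/2}^{x}f_\ell\ge\frac38\,xf_\ell(x).
\end{equation}
\end{remark}

\begin{lemma}\label{lem:nec}
Every $\valpha\in\cC$ satisfies
\begin{align}
\mu_\ell&\le\alpha_\ell &&\text{for all }\ell,\label{eq:c1}\\
\sum_{n\in\cN_\ell}\frac{\gamma_n}{\alpha_n}&\le2\kappa &&\text{for all }\ell,\label{eq:c2}\\
\sum_{n=1}^N\frac{B_n(\bw)}{\alpha_n}&\le162\,\kappa^2\sum_{\ell=1}^Nw_\ell\alpha_\ell &&\text{for all }\bw\in(0,\infty)^N.\label{eq:c3}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

The three conditions account for packet availability, load, and blocking. We show next that, up to a factor $O(\kappa)$, there is no other obstruction.

\section{Randomized Permit Policy $\pi_P$}\label{sec:policy}

Fix $\bw$, a type $A$, a profile $G$ and a source $\ell\in V(A)$, and let $P_\ell$ be as in Definition~\ref{def:price}. We define a set $Q_\ell(A,G)\subset(0,\infty)$ of \emph{permit times}. For each $x=2^i$, $i\in\mathbb Z$, with $G(x)>0$, let
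\begin{equation}\label{eq:tau}
\tau(x)=7\sqrt{\frac{P_\ell(x)}{w_\ell\,G(x)}}\in(0,\infty].
\end{equation}
If $\tau(x)<x$, divide $[x,2x)$ into $\lceil x/\tau(x)\rceil$ equal intervals, and put their left endpoints in $Q_\ell(A,G)$. The set has no other points. Since $\tau$ is bounded away from zero near $x=0$, every bounded interval contains finitely many permit times. If $A+\ell$ is a conflict, there are none.

The policy $\pi_P$ is given in Algorithm~\ref{alg}. Its parameters are $T_1,\dots,T_N>0$, and a distribution $\cW$ on finitely many weight vectors. It attaches a weight vector and a profile to each group.

\begin{algorithm}
\caption{Randomized permit policy $\pi_P$.}\label{alg}
\begin{enumerate}
\item Each source $\ell$ has an independent Poisson clock of rate $1/T_\ell$. At a tick, it starts transmitting its latest packet, unless some live group vetoes it. A vetoed tick is discarded.
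\item A group that consists of one transmission of source $n$ gets the profile $\Fb_n$, and a weight vector drawn independently from $\cW$.
\item A group $a$ with type $A$ and profile $G$ computes $Q_\ell(A,G)=\{q_1<q_2<\cdots\}$ for each $\ell\in V(A)$, using its own weight vector. While live, it issues a permit to $\ell$ at each time $t_a+q_i$.
\item While live, $a$ vetoes $\ell\in V(A)$, unless it has issued a permit to $\ell$ and $\ell$ has not started a transmission since the latest such permit.
\item The $i$-th start of $\ell\in V(A)$ after $t_a$, if $a$ is still live, forms a child of $a$. This child gets the profile $G^{q_i,\ell}$ and the weight vector of $a$.
\end{enumerate}
\end{algorithm}

The policy respects $\cI$. Indeed, a forbidden start of $\ell$ would complete a conflict $A+\ell$. The other transmissions in this conflict form a live group, which never issues a permit to $\ell$. Also, each start of $\ell$ needs a new permit. Hence the $i$-th start in step 5 occurs no earlier than $t_a+q_i$, and $q_i$ exists.

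\begin{remark}
Once the parameters are fixed, a source needs to observe only the starts and ends of its neighbors' transmissions, and the weight vectors that they draw. The start times do not depend on the generation times.
\end{remark}

For a set $Q$ of permit times, let $h_Q(y)=y-\max\{q\in Q\cup\{0\}:q\le y\}$. For fixed $\bw$, define
\begin{equation}\label{eq:cost}
c_\ell(A,G)=\ind\{\ell\in V(A)\}\int_0^\infty G(y)\,h_{Q_\ell(A,G)}(y)\,dy+\sum_{n\in V(A)}\ \sum_{q\in Q_n(A,G)}c_\ell(A+n,G^{q,n}).
\end{equation}
This quantity will bound the age that a group and its descendants cost source $\ell$. Let
\[
\beta_\ell(\bw)=\sum_{n=1}^N\frac{c_\ell(\{n\},\Fb_n)}{T_n}.
\]

\begin{lemma}\label{lem:permit}
For every $\bw\in(0,\infty)^N$, we have $\sum_\ell w_\ell\beta_\ell(\bw)\le49\sum_nB_n(\bw)/T_n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:permit}.
\end{IEEEproof}

\begin{lemma}\label{lem:ub}
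Suppose that $\sum_{n\in\cN_\ell}\gamma_n/T_n\le\rho<1$ for all $\ell$. Then, for each source $\ell$,
\[
\aaoi_\ell^{\pi_P}\le\mu_\ell+\gamma_\ell+\frac{T_\ell+\E_{\bw\sim\cW}[\beta_\ell(\bw)]}{1-\rho}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ub}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\valpha\in(0,\infty)^N$ satisfy \eqref{eq:c1}--\eqref{eq:c3}, and set $T_\ell=90\kappa\alpha_\ell$. There is a distribution $\cW$ for which $\aaoi_\ell^{\pi_P}\le186\kappa\,\alpha_\ell$ for every $\ell$. Hence $\pi_P$ is $186\kappa$-competitive, and
\[
\valpha\in\cC\ \Longrightarrow\ \valpha\text{ satisfies \eqref{eq:c1}--\eqref{eq:c3}}\ \Longrightarrow\ 186\kappa\,\valpha\in\cC .
\]
\end{theorem}
\begin{IEEEproof}
Let $\mathbf z=88.2\,\kappa\valpha$. Since $49\cdot162/90=88.2$, Lemma~\ref{lem:permit} and \eqref{eq:c3} give
\begin{equation}\label{eq:dual}
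\bw\cdot\vbeta(\bw)\le\bw\cdot\mathbf z\qquad\text{for all }\bw\in(0,\infty)^N .
\end{equation}
Let $\cK\subset[0,\infty)^N$ be the convex set of vectors that dominate some finite convex combination of the vectors $\vbeta(\bw)$. Suppose that $\mathbf z$ is not in the closure of $\cK$. Then some $\bw$ satisfies $\bw\cdot\mathbf z<\inf_{\mathbf y\in\cK}\bw\cdot\mathbf y$, and $\bw\ge0$ because $\cK$ is closed upwards. The strict inequality persists if we add a small positive constant to every coordinate of $\bw$. This contradicts \eqref{eq:dual}.

So $\mathbf z$ is in the closure of $\cK$. As $\valpha>0$, there is a finitely supported $\cW$ with $\E_{\bw\sim\cW}[\vbeta(\bw)]\le88.5\,\kappa\valpha$. By \eqref{eq:c2}, we have $\gamma_\ell\le2\kappa\alpha_\ell$, and Lemma~\ref{lem:ub} applies with $\rho=1/45$. Together with \eqref{eq:c1}, this gives
\[
\aaoi_\ell^{\pi_P}\le\Big(1+2\kappa+\frac{45}{44}(90+88.5)\kappa\Big)\alpha_\ell\le186\kappa\,\alpha_\ell .
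\]
The remaining claims follow from Lemma~\ref{lem:nec}.
\end{IEEEproof}

\begin{remark}
The integrals in \eqref{eq:psi} are nested to a depth one less than the size of the largest conflict, and $\cW$ comes from a convexity argument. We make no claim about the time needed to compute them in general. The convexity argument is not needed for the weighted sum objective or for conflict graphs.
\end{remark}

\section{Weighted Sum Expected AAoI Minimization}\label{sec:sum}

Now suppose that weights $\bw\in(0,\infty)^N$ are given instead of targets. Let $\Gamma(\pi;\bw)=\sum_\ell w_\ell\aaoi_\ell^\pi$ and $\Gamma^\star(\bw)=\inf_{\pi\in\Pi}\Gamma(\pi;\bw)$. Consider the convex program
\begin{equation}\label{eq:prog}
\Gamma^o(\bw)=\min_{\valpha>0}\ \sum_\ell w_\ell\alpha_\ell\qquad\text{subject to \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:c3} for this $\bw$ only.}
\end{equation}

\begin{theorem}\label{thm:sum}
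$\Gamma^\star(\bw)$ is finite if and only if $B_n(\bw)$ is finite for every $n$. In that case \eqref{eq:prog} has a minimizer $\valpha^o$, and $\pi_P$, with $T_\ell=90\kappa\alpha^o_\ell$ and $\cW$ concentrated at $\bw$, satisfies
\[
\Gamma^o(\bw)\le\Gamma^\star(\bw)\le\Gamma(\pi_P;\bw)\le186\kappa\,\Gamma^o(\bw).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:nec}, every point of $\cC$ is feasible for \eqref{eq:prog}. So if $\Gamma^\star$ is finite, all prices are finite and $\Gamma^o\le\Gamma^\star$. Conversely, suppose that all prices are finite. Then every sufficiently large multiple of the all-ones vector is feasible. The sublevel sets of \eqref{eq:prog} are compact by \eqref{eq:c2}, so a minimizer exists. Lemma~\ref{lem:permit} gives $\bw\cdot\vbeta(\bw)\le88.2\,\kappa\,\Gamma^o$. Summing the bounds of Lemma~\ref{lem:ub}, with weights $w_\ell$ and $\rho=1/45$, gives
$\Gamma(\pi_P;\bw)\le\big(1+2\kappa+\frac{45}{44}(90+88.2)\kappa\big)\Gamma^o\le186\kappa\,\Gamma^o$.
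\end{IEEEproof}

\section{Conflict Graphs and Identical Channels}\label{sec:special}

\subsection{Conflict graphs}

In a conflict graph, every group is a single transmission and issues no permits. So $\pi_P$ lets a source transmit at a tick exactly when none of its neighbors is transmitting. This is the classical idealized carrier-sensing rule \cite{boorstyn}; the AoI of carrier sensing on one channel is studied in \cite{maatouk}. The next theorem shows that this rule is competitive with clock rates that depend only on $\valpha$ and $\kappa$.

\begin{theorem}\label{thm:graph}
For a conflict graph, every $\valpha\in\cC$ satisfies \eqref{eq:c1}, \eqref{eq:c2} and
\begin{equation}\label{eq:second}
\sum_{n\in\cN_\ell}\frac{\E[d_n^2]}{\alpha_n}\le4\kappa\,\alpha_\ell\qquad\text{for all }\ell .
\end{equation}
Conversely, if $\valpha>0$ satisfies these three conditions, then $\pi_P$ with $T_\ell=4\kappa\alpha_\ell$ achieves $\aaoi_\ell\le(10\kappa+2)\alpha_\ell$ for all $\ell$. In particular, it is $12$-competitive on one channel.
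\end{theorem}
\begin{IEEEproof}
Let $R_n(t)$ be the number of starts of source $n$ in $[0,t]$. While a transmission of $n\in\cN_\ell$ is in progress, $\ell$ cannot start, so $\Delta_\ell$ is at least the elapsed time of that transmission. At most $\kappa$ such transmissions are in progress together. Hence, for every $M>0$,
\[
\frac12\sum_{n\in\cN_\ell}\E[R_n(t)]\;\E[\min(d_n,M)^2]\le\kappa\,\E\int_0^{t+M}\Delta_\ell(u)\,du .
\]
Divide by $t$, use the rate bound \eqref{eq:rate} of Appendix~\ref{app:nec}, and let $M\to\infty$. This gives \eqref{eq:second}.

For the converse, $c_\ell(\{n\},\Fb_n)$ equals $\E[d_n^2]/2$ if $n\in\cN_\ell$, and is zero otherwise. So $\beta_\ell\le\alpha_\ell/2$ by \eqref{eq:second}. Lemma~\ref{lem:ub} with $\rho=1/2$ gives $\aaoi_\ell\le(1+2\kappa+8\kappa+1)\alpha_\ell$.
\end{IEEEproof}

The linear dependence on $\kappa$ is nearly the best possible for conditions that can be checked efficiently. This follows from a standard reduction from graph coloring.

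\begin{proposition}\label{prop:hard}
Let $0<\epsilon<1$ and $c=O(\kappa^{1-\epsilon})$. Unless P${}={}$NP, no polynomial-time algorithm accepts whenever $\valpha\in\cC$ and rejects whenever $c\valpha\notin\cC$. This holds even for conflict graphs with unit delays and generation at will.
\end{proposition}
\begin{IEEEproof}
Let $\chi$ and $\chi_f$ be the chromatic and fractional chromatic numbers of the graph of conflicts between distinct sources. Consider a common target $s$ for all sources. Serving the color classes in turn gives AAoI $1+\chi/2$, so $s=\chi+1$ is achievable. If $s$ is achievable, then by \eqref{eq:rate} each source is active for at least a fraction $1/(2s)$ of the time. A limit point of the expected fractions of time spent in the independent sets then shows that $\chi_f\le2s$. Also, $\chi\le(1+\ln N)\chi_f$ \cite{lovasz}. So the least accepted integer $s\in[1,N+1]$ satisfies
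\[
\frac{\chi}{2c(1+\ln N)}\le s\le\chi+1 .
\]
As $\kappa\le N$, this approximates $\chi$ within $O(N^{1-\epsilon}\log N)$. But approximating $\chi$ within $N^{1-\delta}$ is NP-hard for every $\delta>0$ \cite{zuckerman}.
\end{IEEEproof}

\begin{remark}\label{rem:counter}
Second moments cannot be ignored, even for one source on one channel. Take Poisson generation with $\mu=2$, and let the delay be $M\ge4$ with probability $1/M$, and $1$ otherwise. Then $\gamma<2$ and $M\le\E[d^2]\le M+1$. So $\alpha=\sqrt M$ satisfies the conditions of Theorem~\ref{thm:graph}, and AAoI $12\sqrt M$ is achievable.

The policies in the preprints \cite{saurav,sv} divide time into consecutive independent intervals distributed as $d$, and spend each one transmitting or idling. Nothing is received inside an interval, so their AAoI is at least $\E[d^2]/(2\gamma)\ge M/4$. Their competitive ratio is therefore unbounded. This is the weakness of zero-wait transmission observed in \cite{sun}. The proof in \cite{saurav} overlooks that the interval containing a generation instant is length-biased.
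\end{remark}

\subsection{Identical channels}

For $k$ identical channels, Theorem~\ref{thm:main} gives the ratio $186k$. Proposition~\ref{prop:hard} does not apply to this case, and spare channels remove the dependence on $k$.

\begin{theorem}\label{thm:spare}
Let $\valpha$ lie in the capacity region of $k$ identical channels, and let $b\ge1$ be an integer. There is an online policy on $k+b$ identical channels such that, for every $\ell$,
\[
\aaoi_\ell\le\Big(3+\frac{24k}{b}+\frac{186k}{2^b}\Big)\alpha_\ell .
\]
The factor is at most $120$ for $b=k$, and is $O(1/\epsilon)$ for $b=\lceil\epsilon k\rceil$ with $0<\epsilon\le1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:spare}.
\end{IEEEproof}

\section{Conclusion}

We determined the AoI capacity region of a non-preemptive single-hop network with independent delays within a factor $186\kappa$, for arbitrary interference constraints and delay distributions of finite mean. One recursion gives both the lower bound on the cost of blocking and the permit times of an online policy. For conflict graphs, two moments of the delays suffice, and the dependence on $\kappa$ is nearly optimal for polynomial-time tests. We have not optimized the constants. We leave open whether the region of $k$ identical channels has an explicit description within an absolute constant when no spare channel is allowed.

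\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{saurav} K. Saurav, ``3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.
\bibitem{sv} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{km} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' \emph{IEEE Trans. Mobile Comput.}, vol. 20, no. 3, 2021.
\bibitem{talak} R. Talak, S. Karaman, and E. Modiano, ``Optimizing information freshness in wireless networks under general interference constraints,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, no. 1, 2020.
\bibitem{multiap} A. R. Rajagopalan, J. Ni, and V. Tripathi, ``Optimizing information freshness for wireless local area networks with multiple APs,'' arXiv:2604.23796, 2026.
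\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{bsks} A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, ``Optimal sampling and scheduling for timely status updates in multi-source networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, 2021.
\bibitem{bss} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 8, 2019.
\bibitem{ks} C. Kenyon and N. Schabanel, ``The data broadcast problem with non-uniform transmission times,'' \emph{Algorithmica}, vol. 35, 2003.
\bibitem{chaporkar} P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, ``Throughput and fairness guarantees through maximal scheduling in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 2, 2008.
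\bibitem{boorstyn} R. Boorstyn, A. Kershenbaum, B. Maglaris, and V. Sahin, ``Throughput analysis in multihop CSMA packet radio networks,'' \emph{IEEE Trans. Commun.}, vol. 35, no. 3, 1987.
\bibitem{maatouk} A. Maatouk, M. Assaad, and A. Ephremides, ``On the age of information in a CSMA environment,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, no. 2, 2020.
\bibitem{lovasz} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol. 13, 1975.
\bibitem{zuckerman} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol. 3, 2007.
\end{thebibliography}

\appendices

\section{Lifetime of a Group}\label{app:life}

The facts in this appendix hold under every policy in $\Pi$. Consider a group $a$ whose members belong to sources $\ell_i$ and started at times $s_i$. Let $t_a+Z_a$ be the first time at which a member ends. Write $\E_a$ and $\Prob_a$ for conditioning on the history up to the formation of $a$.

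The delays are independent, and the history reveals about an unfinished delay only that it exceeds the elapsed time. Hence
\[
S_a(x):=\Prob_a(Z_a>x)=\prod_{i\in a}\frac{\Fb_{\ell_i}(t_a-s_i+x)}{\Fb_{\ell_i}(t_a-s_i)} .
\]
If a start of source $\ell$ at time $t_a+s$ forms a child $a'$ of $a$, this formula gives
\begin{equation}\label{eq:child}
S_{a'}=S_a^{s,\ell}/S_a(s).
\end{equation}

Now let $t_a+\sigma\ge t_a$ be a stopping time, and let $S_a(x)>0$. On the event $\{\sigma\le x,\ \sigma<Z_a\}$, the probability of $Z_a>x$ given the history at $t_a+\sigma$ is $S_a(x)/S_a(\sigma)$, for the same reason. Therefore,
\begin{equation}\label{eq:change}
\E_a\left[\frac{\ind\{\sigma\le x,\ \sigma<Z_a\}}{S_a(\sigma)}\right]=\Prob_a(\sigma\le x\mid Z_a>x).
\end{equation}
Let $x$ increase to $x^*=\sup\{y:S_a(y)>0\}$. Since $Z_a\le x^*$ almost surely, we get
\begin{equation}\label{eq:one}
\E_a\left[\frac{\ind\{\sigma<Z_a\}}{S_a(\sigma)}\right]\le1 .
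\end{equation}

\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

Fix $\pi\in\Pi$ with $\aaoi_\ell^\pi\le\alpha_\ell$ for all $\ell$.

\subsection{Conditions \eqref{eq:c1} and \eqref{eq:c2}}

The age $\Delta_\ell(t)$ is at least the smaller of $t$ and the time since the last generation at source $\ell$. The expectation of this minimum tends to $\mu_\ell$, which proves \eqref{eq:c1}.

Let $R_n(t)$ count the starts of source $n$ in $[0,t]$. At most $\kappa$ transmissions of neighbors of $\ell$ are in progress together, and each delay is independent of the decision to start that transmission. So, for every $M>0$,
\begin{equation}\label{eq:load}
\sum_{n\in\cN_\ell}\E[R_n(t)]\;\E[\min(d_n,M)]\le\kappa(t+M).
\end{equation}
In particular, $\E[R_n(t)]$ is finite.

Let $h_\ell(u)$ be the time since the latest start of $\ell$, or $u$ if there has been none. A packet is generated before it is sent, so $\Delta_\ell\ge h_\ell$. If an interval of length $y$ contains $\nu$ starts of $\ell$, then they cut it into at most $\nu+1$ pieces, and
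\begin{equation}\label{eq:pieces}
\text{the integral of $\Delta_\ell$ over this interval is at least }\ \frac{y^2}{2(\nu+1)} .
\end{equation}
Applying this to $[0,t]$ and using Jensen's inequality,
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac{\E[R_\ell(t)]}{t}\ge\frac1{2\alpha_\ell}.
\end{equation}
Now divide \eqref{eq:load} by $t$, let $t\to\infty$, and then let $M\to\infty$. This proves \eqref{eq:c2}.

\subsection{Condition \eqref{eq:c3}}

Fix $\bw$ and a horizon $t$. For each group $a$ with $t_a<t$, let $G_a(x)=S_a(x)\ind\{t_a+x<t\}$, and let $\Psi(a)$ be the price of its type at this profile. Define
\[
L=\E\int_0^t\sum_\ell w_\ell\Delta_\ell(u)\,du,\qquad X_j=\E\sum_{a:\ |a|=j,\ t_a<t}\Psi(a).
\]
Groups have at most $\kappa$ members, so $X_{\kappa+1}=0$. We claim that, for $1\le j\le\kappa$,
\begin{equation}\label{eq:rec}
X_j\le24\,\kappa^jL+6\sqrt{\kappa^jL\,X_{j+1}} .
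\end{equation}

Fix a group $a$ of type $A$ and size $j$, and a source $\ell\in V(A)$. Let $f$ and $P$ be the functions $f_\ell$ and $P_\ell$ of Definition~\ref{def:price} for $(A,G_a)$. Consider $x=2^i$ with $G_a(x)>0$, so that $t_a+x<t$ and $G_a(x)=S_a(x)$. Define
\[
u_x=w_\ell\,\E_a\int_{x/2}^x\ind\{y<Z_a\}\,\Delta_\ell(t_a+y)\,dy,\qquad v_x=\E_a\sum_{a'}\Psi(a').
\]
The sum is over the children $a'$ of $a$ formed by starts of $\ell$ in $J=(t_a+x/2,\,t_a+x]$. Let $\nu$ be the number of starts of $\ell$ in $J$, and let $m=\E_a[\nu\mid Z_a>x]$. By \eqref{eq:pieces} and Jensen's inequality,
\begin{equation}\label{eq:u}
u_x\ge\frac{w_\ell\,S_a(x)\,x^2}{8(m+1)} .
\end{equation}

If $m\le1$, then \eqref{eq:u} gives $xf(x)\le w_\ell x^2S_a(x)\le16u_x$.

Suppose that $m>1$. Then $A+\ell$ is not a conflict, so each start of $\ell$ at a time $t_a+s\in J$ with $s<Z_a$ forms a child. By \eqref{eq:child} and homogeneity, this child has price $P(s)/S_a(s)\ge P(x)/S_a(s)$. Apply \eqref{eq:change} to the successive starts of $\ell$ after $t_a+x/2$, and add the results. This gives $v_x\ge mP(x)$. Together with \eqref{eq:u},
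\[
u_xv_x\ge\frac{w_\ell\,S_a(x)P(x)\,x^2}{16},\qquad\text{and hence}\qquad xf(x)\le4\sqrt{u_xv_x}.
\]

In both cases, \eqref{eq:dyadic} gives
\begin{equation}\label{eq:block}
\int_x^{2x}f\le24\,u_x+6\sqrt{u_xv_x}.
\end{equation}
If $G_a(x)=0$, then $f$ vanishes on $[x,2x]$, and we set $u_x=v_x=0$.

Sum \eqref{eq:block} over all dyadic $x$, all $\ell\in V(A)$, and all groups $a$ of size $j$, and take expectations. The left side becomes $X_j$. For a fixed $\ell$, the groups involved consist of transmissions of neighbors of $\ell$, so at most $\binom{\kappa}{j}\le\kappa^j$ of them are live at any time. Hence the expected sum of the $u_x$ is at most $\kappa^jL$. Every group of size $j+1$ has one parent, so the expected sum of the $v_x$ is at most $X_{j+1}$. The Cauchy--Schwarz inequality now gives \eqref{eq:rec}.

Since $24+6\cdot9\le81$, downward induction in \eqref{eq:rec} gives $X_j\le81\kappa^{j+1}L$. In particular, $X_1\le81\kappa^2L$. On the other hand, every start of source $n$ forms a group of size one with $S_a=\Fb_n$. So, for $0<M<t$,
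\[
X_1\ge\sum_n\E[R_n(t-M)]\;\Psi_{\{n\}}\big(\Fb_n\ind_{[0,M)}\big).
\]
Divide by $t$ and let $t\to\infty$, using \eqref{eq:rate} and $\limsup_tL/t\le\sum_\ell w_\ell\alpha_\ell$. Then let $M\to\infty$, using Remark~\ref{rem:props}. This gives $\sum_nB_n(\bw)/(2\alpha_n)\le81\kappa^2\sum_\ell w_\ell\alpha_\ell$, which is \eqref{eq:c3}.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:permit}}\label{app:permit}

Fix $A$, $G$ and $\ell\in V(A)$, and write $Q=Q_\ell(A,G)$. We first show that
\begin{equation}\label{eq:permit}
w_\ell\int_0^\infty G\,h_Q+49\sum_{q\in Q}P_\ell(q)\le49\int_0^\infty f_\ell .
\end{equation}
Consider the contribution of a dyadic interval $[x,2x)$ to the left side. It is zero if $G(x)=0$. Otherwise, let $\tau=\tau(x)$ be as in \eqref{eq:tau}, and let
\[
g=w_\ell\,G(x)\min(x,\tau).
\]
Since $w_\ell G(x)\tau=7\sqrt{w_\ell G(x)P_\ell(x)}$, we have $g\le7f_\ell(x)$.

If $\tau\ge x$, the interval has no permit times. Using $h_Q(y)\le y$, its contribution is at most $\frac32w_\ell G(x)x^2=\frac32xg$.

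If $\tau<x$, the interval has at most $2x/\tau$ permit times, starting at $x$ and with spacing at most $\tau$. Since $49P_\ell(x)=w_\ell G(x)\tau^2$, its contribution is at most
\[
w_\ell G(x)\frac{x\tau}{2}+\frac{2x}{\tau}\cdot49P_\ell(x)=\frac52\,xg .
\]

In both cases, by \eqref{eq:dyadic}, the contribution is at most $\frac{35}{2}xf_\ell(x)\le\frac{140}{3}\int_{x/2}^xf_\ell$. Summing over $x$ proves \eqref{eq:permit}.

It follows by downward induction on $|A|$ that
\[
\sum_\ell w_\ell\,c_\ell(A,G)\le49\,\Psi_A(G).
\]
Indeed, multiply \eqref{eq:cost} by $w_\ell$ and sum over $\ell$. By the induction hypothesis, the term indexed by $(n,q)$ is at most $49P_n(q)$. Now apply \eqref{eq:permit} to each source in $V(A)$. Finally, take $(A,G)=(\{n\},\Fb_n)$, divide by $T_n$, and sum over $n$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:ub}}\label{app:ub}

Fix a source $\ell$, and assume that $\bar\beta=\E_{\bw\sim\cW}[\beta_\ell(\bw)]$ is finite. Consider a group $a$ of type $A$ with $\ell\in V(A)$, and a time $v$ at which it is live. Let $\phi_a(v)$ be the time from $v$ until $a$ next issues a permit to $\ell$ or ceases to be live. In all other cases, set $\phi_a(v)=0$. Let $\phi(v)=\sum_a\phi_a(v)$.

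\subsection{The total blocking}

We show that
\begin{equation}\label{eq:phi}
\int_0^t\E[\phi(v)]\,dv\le\bar\beta\,t\qquad\text{for all }t\ge0 .
\end{equation}
Let $C(a)$ be the sum of $\int_0^\infty\phi_{a'}(v)\,dv$ over $a'=a$ and all descendants $a'$ of $a$. Suppose that $a$ has type $A$ and gets the profile $G$ in Algorithm~\ref{alg}. We claim that, if $S_a\le\theta G$ for a number $\theta$ known at time $t_a$, then
\begin{equation}\label{eq:claim}
\E_a[C(a)]\le\theta\,c_\ell(A,G),
\end{equation}
where $c_\ell$ is computed with the weight vector of $a$. We use downward induction on $|A|$.

Suppose that $\ell\in V(A)$, and let $Q=Q_\ell(A,G)$. The permit times cut $[0,Z_a)$ into pieces. Both $\int\phi_a$ and $\int_0^{Z_a}h_Q$ equal half the sum of the squared lengths of these pieces. Hence
\[
\E_a\int\phi_a=\int_0^\infty S_a\,h_Q\le\theta\int_0^\infty G\,h_Q .
\]

Next, take $n\in V(A)$ and the $i$-th point $q_i$ of $Q_n(A,G)$. Let $t_a+\sigma$ be the time of the $i$-th start of $n$ after $t_a$. If $\sigma<Z_a$, this start forms a child $a'$ with profile $G^{q_i,n}$, and $\sigma\ge q_i$. By \eqref{eq:child} and the monotonicity of $G$,
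\[
S_{a'}=\frac{S_a^{\sigma,n}}{S_a(\sigma)}\le\frac{\theta}{S_a(\sigma)}\,G^{q_i,n}.
\]
By the induction hypothesis and \eqref{eq:one}, this child and its descendants contribute to $\E_a[C(a)]$ at most
\[
\theta\,c_\ell(A+n,G^{q_i,n})\ \E_a\left[\frac{\ind\{\sigma<Z_a\}}{S_a(\sigma)}\right]\le\theta\,c_\ell(A+n,G^{q_i,n}).
\]
Every child of $a$ arises from one such pair $(n,i)$. Adding the bounds and comparing with \eqref{eq:cost} proves \eqref{eq:claim}.

Every group that is live at some time in $[0,t]$ equals, or descends from, a group of size one formed in $[0,t]$. Source $n$ forms at most $t/T_n$ of these in expectation. Each draws an independent weight vector, and satisfies \eqref{eq:claim} with $\theta=1$. This proves \eqref{eq:phi}.

\subsection{The time until the next start}

Fix $v\ge0$. Let $v+\omega(v)$ be the time of the first start of $\ell$ after $v$. For $M>0$, let $\omega_M=\min(\omega(v),M)$ and $J=(v,v+\omega_M]$. We split $J$ according to whether $\ell$ is vetoed.

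Source $\ell$ starts at rate $1/T_\ell$ whenever it is not vetoed, and it starts at most once in $J$. So the expected time in $J$ without a veto is at most $T_\ell$.

A group formed by time $v$ cannot veto $\ell$ in $(v+\phi(v),\,v+\omega_M)$. By then, it has either ceased to be live or issued a permit after $v$, and $\ell$ has not started since $v$.

A group formed after $v$ can veto $\ell$ only while its last member is in progress. That member is a transmission of a neighbor of $\ell$, started after $v$. So such groups veto $\ell$ in $J$ for no longer than the sum of the delays of the neighbors' transmissions that start in $J$. Source $n$ starts at rate at most $1/T_n$, and each delay is independent of the history at its start. Hence this sum has expectation at most $\sum_{n\in\cN_\ell}(\gamma_n/T_n)\E[\omega_M]\le\rho\,\E[\omega_M]$.

Altogether, $\E[\omega_M]\le T_\ell+\E[\phi(v)]+\rho\,\E[\omega_M]$. Let $v+D(v)$ be the time at which the transmission started at $v+\omega(v)$ ends. Letting $M\to\infty$, we get
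\begin{equation}\label{eq:D}
\E[D(v)]\le\gamma_\ell+\frac{T_\ell+\E[\phi(v)]}{1-\rho}.
\end{equation}

\subsection{The age}

Let $u+\eta(u)$ be the first time at which the monitor receives a packet of source $\ell$ generated at or after $u$. Under any policy, $\Delta_\ell(s)$ is the measure of the set $\{u\in[0,s]:u+\eta(u)>s\}$. Hence
\begin{equation}\label{eq:area}
\int_0^t\Delta_\ell(s)\,ds=\int_0^t\min\{\eta(u),\,t-u\}\,du .
\end{equation}
Let $u+Y(u)$ be the first generation time at or after $u$. Under $\pi_P$, we have $\eta(u)\le Y(u)+D(u+Y(u))$. The variable $Y(u)$ is independent of the processes $D$ and $\phi$. Its law does not depend on $u$, and its mean is $\mu_\ell$. So \eqref{eq:phi} gives
\[
\int_0^t\E[\phi(u+Y(u))]\,du\le\bar\beta\,\E[t+Y(0)]=\bar\beta\,(t+\mu_\ell).
\]
Combining this with \eqref{eq:D} and \eqref{eq:area},
\[
\E\int_0^t\Delta_\ell(s)\,ds\le t\Big(\mu_\ell+\gamma_\ell+\frac{T_\ell}{1-\rho}\Big)+\frac{\bar\beta\,(t+\mu_\ell)}{1-\rho}.
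\]
Dividing by $t$ and letting $t\to\infty$ proves the lemma.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:spare}}\label{app:spare}

Let $H_\ell(x)=\E[(x-d_\ell)^+]$, and consider a policy that achieves $\valpha$ on $k$ channels. By Markov's inequality, the expected time in $[0,t]$ with $\Delta_\ell\le2\alpha_\ell$ is at least $t/2-o(t)$. Every such time beyond $2\alpha_\ell$ lies in $[s+d,\,s+2\alpha_\ell]$ for some transmission of $\ell$ with start $s$ and delay $d$. Hence $\E[R_\ell(t)]\,H_\ell(2\alpha_\ell)\ge t/2-o(t)$. So $H_\ell(2\alpha_\ell)>0$, and \eqref{eq:load} gives $\sum_\ell\gamma_\ell/H_\ell(2\alpha_\ell)\le2k$. Therefore,
\[
r_\ell=\frac{b}{12k\,H_\ell(2\alpha_\ell)}\qquad\text{satisfies}\qquad\sum_\ell r_\ell\gamma_\ell\le\frac b6 .
\]

On $k$ of the channels, run the policy of Theorem~\ref{thm:main}. For the $b$ spare channels, give each source $\ell$ a further independent Poisson clock of rate $r_\ell$. At a tick, the source sends its latest packet if a spare channel is free, and the tick is rejected otherwise. Attach an independent delay to each of these ticks, whether or not it is rejected.

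Fix $\ell$ and a time $v$. Among the spare ticks of $\ell$ after $v$, with times $s$ and delays $d$, call the one that minimizes $s+d$ the \emph{winner}. Let $\xi=s+d-v$ for the winner. Then $\Prob(\xi>x)=e^{-r_\ell H_\ell(x)}$. The function $H_\ell$ is convex with $H_\ell(0)=0$, so $H_\ell(x)\ge xH_\ell(2\alpha_\ell)/(2\alpha_\ell)$ for $x\ge2\alpha_\ell$. Thus
\[
\E[\xi]\le2\alpha_\ell+\frac{2\alpha_\ell}{r_\ell H_\ell(2\alpha_\ell)}=\Big(2+\frac{24k}{b}\Big)\alpha_\ell .
\]

Given the winner $(s,d)$, the other marked spare ticks form the original Poisson process, restricted to the region in which they would not beat the winner. So the number of them that begin before $s$ and whose delays extend past $s$ is Poisson, with mean at most $b/6$. The winner is rejected only if this number is at least $b$. This has probability at most
\[
\frac{(b/6)^b}{b!}\le\Big(\frac e6\Big)^b\le2^{-b}.
\]

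Now take $v=u+Y(u)$, and let $\eta'(u)$ be the value of $\eta(u)$ when only the first $k$ channels are counted. Then
\[
\min\{\eta(u),t-u\}\le Y(u)+\xi+\ind\{\text{the winner is rejected}\}\,\min\{\eta'(u),t-u\}.
\]
Given the generation times, the two sets of channels are independent. Take expectations, integrate over $u$, and use \eqref{eq:area} and Theorem~\ref{thm:main}. This gives
\[
\aaoi_\ell\le\mu_\ell+\Big(2+\frac{24k}{b}\Big)\alpha_\ell+2^{-b}\cdot186k\,\alpha_\ell .
\]
The bound follows from $\mu_\ell\le\alpha_\ell$. The two special cases follow from $2^b\ge2b$.\hfill\IEEEQED

\end{document}
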